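# Sharp Convergence Rates of Gradient Descent for Neural Networks via Valleys at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the $O(T^{-1/L})$ bound of Mu & Klabjan (2026), on the minimum squared gradient norm of gradient descent for $L$-layer networks, can be improved. For all the activations and losses they list, and every width, dataset and initialization, we prove that their algorithm converges at the faster rate
$$O\big(T^{-1/L}(\log T)^{-(2-1/L)}\big).$$
Both exponents are optimal. For every $L\ge2$ we construct one fully connected network, with GELU and linear activations and squared loss, that attains this rate at all horizons up to a power of $\log\log T$. No stable learning rate does better on it. A second example, with width one and six samples, attains both exponents from an open set of initializations when $L\ge5$. On this example gradient descent drives the loss to zero, but every method that descends along line segments needs a number of steps that is a tower of $L-4$ exponentials in the inverse accuracy.

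## 1 Introduction

The weights of a neural network can tend to infinity during training, and the curvature of the loss can grow with them. Classical convergence theory assumes a global smoothness constant, so it does not cover this regime. Mu & Klabjan (2026) handle it by proving *double polynomial smoothness*, which bounds the curvature of an $L$-layer network by a polynomial of degree $2L-2$ in the parameter norm. With a learning rate inversely proportional to that polynomial, they obtain the rate $O(T^{-1/L})$. They ask for a lower bound, and whether the slowdown with depth is real.

The usual tools for lower bounds do not settle this for the networks in question. They design a function freely, and they design a new one for each horizon $T$. Here the activations come from a short list, every weight is trained, and a single dataset must remain hard forever.

In this work, we show that these restrictions change the rate, and we find by how much. For standard activations, the radial component of the gradient is small at large parameter norm. This slows the growth of the weights and gains a logarithmic factor on every instance. We then construct *valleys* in which the loss decays like an iterated logarithm of the parameter norm, and prove that gradient descent in a valley matches the improved bound.

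The contributions are the following.

- **A faster rate.** The algorithm of Mu & Klabjan gains a factor $(\log T)^{2-1/L}$ on every standard network (Theorem 4.5).
- **A matching lower bound.** At every depth $L\ge2$, neither the power of $T$ nor the power of $\log T$ can be improved by any stable learning rate (Theorem 4.9). The two bounds can be made to agree in any prescribed number of iterated logarithms.
- **An obstruction for other descent methods.** On one six-sample dataset, each added layer adds an exponential to a lower bound on the steps needed to reduce the loss. The bound allows arbitrary search directions and step lengths (Theorem 4.12).

## 2 Related Work

**Convergence under polynomial smoothness.** Wang (2026) observed that network losses satisfy a polynomial smoothness condition, and proved asymptotic convergence under further hypotheses. Mu & Klabjan (2026) computed the degree and obtained a rate with no conditions on width, data or initialization. To our knowledge, theirs is the best published bound in this generality.

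**Lower bounds.** Carmon et al. (2020) prove oracle lower bounds for smooth functions whose dimension grows with the accuracy. Shamir (2019) proves that scalar linear networks can need time exponential in the depth. Smorodinsky et al. (2026) prove a $1/\log t$ lower bound for convergence to a robust classifier. Petersen et al. (2021) relate exploding weights to targets that have no best approximation. These results do not give the gradient norm rate of a fixed deep network.

**Definable gradient trajectories.** Josz (2023) obtains rates for definable functions with bounded trajectories. For divergent gradient flows, Kranz et al. (2025) show that the loss tends to an asymptotic critical value and record the growth bound $O(\sqrt t)$, and Do et al. (2026) prove finite spherical length. We use the small-loss threshold of Kranz et al. Lemma 4.2 rests on the splitting into radial and spherical motion used by Kurdyka et al. (2000). Lemma 4.3 is a discrete form of the length bound of D'Acunto & Kurdyka (2021); see also Bolte et al. (2010).

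**Ideas used in the constructions.** It is known that symmetric data make equivariant weights invariant under training (Nordenfors et al., 2023). Our second example tracks the order of points under unimodal maps, as in kneading theory (Milnor & Thurston, 1988). Counting the line segments needed to follow a curved region is an idea from interior point methods (Allamigeon et al., 2018).

## 3 Setup

For $L\ge2$, let $W\in\mathbb R^D$ collect the entries of the weight matrices $w_1,\dots,w_L$, with the Euclidean norm. The model and the loss are
$$F(x;W)=\sigma_L(w_L\sigma_{L-1}(\cdots\sigma_1(w_1x))),\qquad \mathcal L(W)=\frac1n\sum_{i=1}^nJ_i(F(x_i;W)).$$

**Assumption 3.1.** Each $\sigma_\ell$ is linear, tanh, sigmoid, softplus, GELU or SiLU. Each $J_i$ is the squared error, binary cross-entropy or Huber loss.

These are the functions listed by Mu & Klabjan. We call such networks *standard* and make this assumption throughout. The loss is then *definable* in the o-minimal structure generated by the Pfaffian functions (Wilkie, 1999). Appendix B.1 states the consequences we need.

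Gradient descent is $W_{t+1}=W_t-\eta_t\nabla\mathcal L(W_t)$. We write
$$g_t=\|\nabla\mathcal L(W_t)\|,\qquad R_T=\max\{1,\|W_0\|,\dots,\|W_T\|\}.$$
The learning rate of Mu & Klabjan is
$$\eta_t=\Big[\rho\,\big(1+\mathcal L(W_t)^{1/2}\big)\sum_{i=0}^{2L-2}\|W_t\|^i\Big]^{-1},\tag{1}$$
where $\rho$ is the constant in their Lemma 4.7. We also consider general learning rates, which may be chosen with full knowledge of $\mathcal L$.

**Definition 3.2.** A bounded positive learning rate is *regular* if there is $\kappa<2$ such that, for all $t$ and all $U$ on the segment $[W_t,W_{t+1}]$,
$$\eta_t\|\nabla\mathcal L(U)-\nabla\mathcal L(W_t)\|\le\kappa\|U-W_t\|.$$
For twice differentiable $\mathcal L$, it is *stable* if in addition $\sup_t\eta_t\|\nabla^2\mathcal L(W_t)\|_{\rm op}<\infty$.

For example, a bounded learning rate is stable if it obeys the classical condition $\eta_t\|\nabla^2\mathcal L\|_{\rm op}\le\kappa<2$ along each step.

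We use the shifted iterated logarithms $\lambda_0(r)=r$ and $\lambda_{j+1}(r)=\log(e+\lambda_j(r))$. For $k\ge1$, set
$$\Lambda_k=\lambda_1\lambda_2\cdots\lambda_k,\qquad \Gamma_k(T)=T^{-1/L}\Lambda_k(T)^{-(2-1/L)}.$$
Positive constants $c,C$ may change from line to line. They may depend on the network, the data, $k$, and the run under discussion, but never on $t$, $T$ or a variable point $W$. We write $f\asymp g$ for $cg\le f\le Cg$.

## 4 Analyses

We first improve the upper bound and then construct examples that attain it. All proofs are in Appendix B.

**Lemma 4.1.** The learning rate (1) is regular and satisfies $\eta_t\asymp(1+\|W_t\|)^{2-2L}$. It is stable when $\mathcal L$ is twice differentiable.

The analysis of Mu & Klabjan allows each step to point straight away from the origin. The next lemma shows that, far from the origin, only a very small gradient can do so.

**Lemma 4.2.** For every $k\ge1$ and $M\ge0$ there is $C$ such that, whenever $\mathcal L(W)\le M$,
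$$|\langle W,\nabla\mathcal L(W)\rangle|\le C\,\frac{1+\|W\|\,\|\nabla\mathcal L(W)\|}{\Lambda_k(\|W\|)}.$$

To sum this inequality over the iterates, we need the length of the trajectory.

**Lemma 4.3.** For a regular learning rate, $\sum_{t<T}\eta_tg_t\le CR_T$.

Together, these improve the known growth bound $\|W_T\|^{2L}=O(T)$.

**Lemma 4.4.** Suppose a regular learning rate satisfies
$$\eta_t\le C(1+\|W_t\|)^{2-2L}.\tag{2}$$
Then $R_T^{2L}=O(T/\Lambda_k(T))$ for every $k\ge1$.

**Theorem 4.5.** For every standard network, dataset and initialization, and every $k\ge1$, gradient descent with learning rate (1) satisfies
$$\min_{t<T}\|\nabla\mathcal L(W_t)\|^2=O(\Gamma_k(T)).$$

A lower bound must rule out a small gradient at every iterate. We reduce this to a statement about loss values. For $k\ge1$ and $p>0$, call a definable set $\mathcal V$ a *$(k,p)$-valley* if the following hold.

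1. For some $\varepsilon_1>0$ and some linear subspace $S$ with $\nabla\mathcal L(S)\subseteq S$, the set $\mathcal V$ is a union of connected components of $\{W\in S:\mathcal L(W)<\varepsilon_1\}$.
2. $\inf_{\mathcal V}\mathcal L=0$.
3. $\mathcal L(W)\ge c\,\lambda_k(\|W\|)^{-p}$ on $\mathcal V$.

**Lemma 4.6.** For each $(k,p)$-valley $\mathcal V$ there is $\varepsilon_0>0$ with the following property. If $W_0\in\mathcal V$ and $\mathcal L(W_0)<\varepsilon_0$, then every regular learning rate keeps the iterates in $\mathcal V$. If (2) also holds, then for all $T\ge1$,
$$\min_{t<T}g_t^2\ge c\,\Gamma_k(T)\lambda_k(T)^{-2p}.$$
With learning rate (1), moreover, $\mathcal L(W_t)\to0$.

It remains to build a valley inside a fully connected network. A symmetric dataset lets us prescribe a system of equations in the weights. Let $\sigma(u)=u\Phi(u)$ be GELU, where $\Phi$ is the standard normal distribution function, and put $\psi(u)=\sigma(u)+\sigma(-u)$.

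**Lemma 4.7.** For $1\le i\le m$, let $y_i\in\mathbb R$ and $x_i^1,\dots,x_i^{10}\in\mathbb R^q$, and define
$$\Psi_i(\theta)=\sum_{j=1}^{10}(-1)^j\psi(\langle\theta,x_i^j\rangle).$$
Consider the network with $10q$ inputs, one layer of 20 GELU neurons, and $L-1$ linear layers of width one. There are a dataset, independent of $L$, and a subspace $S$ with linear coordinates $(\theta,a)\in\mathbb R^q\times\mathbb R$, such that the squared loss satisfies $\nabla\mathcal L(S)\subseteq S$ and, on $S$,
$$\mathcal L=\frac1m\sum_{i=1}^m(P\Psi_i(\theta)-y_i)^2,\qquad P=\frac{a^{L-1}}{\sqrt{20}},\qquad\|W\|^2=20\|\theta\|^2+(L-1)a^2.$$

The function $G(u)=\psi(2u)-2\psi(u)$ has a Gaussian tail. Take $\theta=(s_0,\dots,s_k,h_0,\dots,h_k,z)$ and the following $2k+4$ residuals, where $1\le j\le k$:
$$\begin{aligned}
A_j&=P[\psi(h_j)-G(s_{j-1})], & B_j&=P[G(s_j)-2G(s_j+h_j)],\\
A_0&=P\psi(h_0)-1, & B_0&=P[\psi(s_0+h_0)-2\psi(s_0)+\psi(s_0-h_0)],\\
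Y&=PG(s_k)-1, & Z&=P[\psi(z)-\psi(s_0)].
\end{aligned}\tag{3}$$
Each contains at most five copies of $\psi$ of each sign, and $\psi(0)=0$, so Lemma 4.7 applies. The pair $A_0,B_0$ forces $s_0$ to grow as the loss falls. Each pair $A_j,B_j$ forces $s_j\asymp e^{s_{j-1}^2/4}$. The residual $Y$ passes this growth to the upper layers, and $Z$ gives a lower bound on the curvature.

**Lemma 4.8.** The network defined by (3) has a $(k,4)$-valley on which
$$\|\nabla^2\mathcal L(W)\|_{\rm op}\ge c(1+\|W\|)^{2L-2}.$$

Thus the degree $2L-2$ of double polynomial smoothness is attained throughout the valley. This gives the main result.

**Theorem 4.9.** For every $L\ge2$ and $k\ge1$, there are a standard $L$-layer network, a finite dataset and an initialization such that gradient descent with any stable learning rate, including (1), satisfies
$$\min_{t<T}\|\nabla\mathcal L(W_t)\|^2\ge c\,\Gamma_k(T)\,\lambda_k(T)^{-8}\qquad\text{for all }T\ge1.$$

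**Corollary 4.10.** Fix $L\ge2$ and use learning rate (1). The bound
$$\min_{t<T}g_t^2=O\big(T^{-1/L}(\log T)^{-\alpha}\big)$$
holds for every standard $L$-layer network, dataset and initialization if and only if $\alpha\le2-1/L$.

In this example, the dataset and the set of representable functions are the same at every depth. The slowdown is therefore caused by depth alone.

The example has linear upper layers and a symmetric initialization, and our second example has neither. It has width one, the same activation (GELU or SiLU) in all hidden layers, a linear output and squared loss. Its inputs lie in $\mathbb R^4$:
$$(x_1,\dots,x_6)=(e_1,e_2,e_3,e_4,2e_2,2e_3),\qquad(y_1,\dots,y_6)=-(2,3,5,4,1,0).\tag{4}$$

**Lemma 4.11.** For $L\ge5$, this network has an open $(L-3,8)$-valley $\mathcal V$, with $S=\mathbb R^D$ and $\varepsilon_1=1/24$. Put $P(W)=w_2\cdots w_L$. Then $\mathcal L\ge c\lambda_{L-3}(P)^{-8}$ on $\mathcal V$, and $P(W')\le CP(W)$ whenever $[W,W']\subseteq\mathcal V$.

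**Theorem 4.12.** For $L\ge5$ and the dataset (4), there is a nonempty open set of initializations $W_0$ for which the following hold.

(a) Gradient descent with learning rate (1) satisfies $\mathcal L(W_t)\to0$ and
$$\min_{t<T}\|\nabla\mathcal L(W_t)\|^2\ge c\,\Gamma_{L-3}(T)\,\lambda_{L-3}(T)^{-16}.$$

(b) Every sequence $W_0,W_1,\dots$ with $\mathcal L<1/24$ on each segment $[W_t,W_{t+1}]$ satisfies
$$\mathcal L(W_T)\ge c\,\lambda_{L-4}(T)^{-8}.$$

By (b), reaching a small loss $\varepsilon$ takes at least $\exp(\exp(\cdots\exp(c\varepsilon^{-1/8})))$ steps, with $L-4$ exponentials. This applies to any search direction, including those of Newton's method and Adam, if the line search stops before the loss starts to rise.

## 5 Conclusion

For standard $L$-layer networks, the worst asymptotic rate of gradient descent with the learning rate of Mu & Klabjan is $T^{-1/L}(\log T)^{-2+1/L+o(1)}$. Their exponent $1/L$ is optimal at every depth, their bound gains a logarithmic factor on every instance, and no stable learning rate improves either exponent in the worst case.

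## References

- X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.
- J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. AMS*, 2010.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- D. D'Acunto. Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. *Ann. Polon. Math.*, 2000.
- D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 2021.
- T. Do, A. Jentzen, B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
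- C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.
- J. Kranz, D. Gallon, S. Dereich, A. Jentzen. SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572, 2025.
- K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.
- J. Milnor, W. Thurston. On iterated maps of the interval. *Lecture Notes in Math.* 1342, 1988.
- S. Mu, D. Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479, 2026.
- O. Nordenfors, F. Ohlsson, A. Flinth. Optimization dynamics of equivariant and augmented neural networks. Preprint, 2023.
- P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 2021.
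- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.
- G. Smorodinsky, S. Gimpleson, I. Safran. On the rate of convergence of GD in non-linear neural networks: an adversarial robustness perspective. arXiv:2603.02095, 2026.
- Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364, 2026.
- A. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.*, 1999.

## A Additional Discussion

The results concern a fixed instance as $T\to\infty$. The constant in Theorem 4.5 depends on the dataset and is not explicit, whereas that of Mu & Klabjan depends on a few problem parameters. The proof covers any definable activations and losses that meet their assumptions, and we make no claim for others.

The hard initializations have small loss and may have very large weights, so they need not resemble those used in practice. Theorem 4.9 does not cover schedules whose steps violate Definition 3.2. Theorem 4.12(b) allows steps of any length, but not jumps across a region of high loss. The sharp rate for networks that use only tanh or only sigmoid is not determined here.

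## B Proofs

### B.1 Helper Lemmas

Definable sets are closed under first-order definitions. The functions $\mathcal L$, $\nabla\mathcal L$, $\lambda_j$ and $\lambda_j'$ are definable. We use four known facts. The first three are in van den Dries (1998). The fourth is due to D'Acunto (2000); see also Kranz et al. (2025).

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. So if it is unbounded above, it contains a half-line.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** For a definable family of curves in $\mathbb R^D$, there is $N$ such that the domain of each curve is, up to finitely many points, a union of at most $N$ open intervals on which all coordinates are $C^1$ and monotone.
- **(O4)** Let $K$ be the set of finite limits of $\mathcal L(U_j)$ along sequences with $(1+\|U_j\|)\|\nabla\mathcal L(U_j)\|\to0$. Then $K$ is finite.

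For $j\ge1$ and fixed $A,b>0$, we have $\lambda_j(Ar^b)\asymp\lambda_j(r)$. With $\Lambda_0=1$, the chain rule gives
$$\lambda_j'(r)\asymp\frac1{(1+r)\Lambda_{j-1}(r)}.\tag{5}$$

**Lemma B.1.** If $f$ is bounded and definable on a half-line, then $|f'(r)|\le1/(r\Lambda_k(r))$ for all large $r$.

*Proof.* By (O3), $f$ is eventually $C^1$ and monotone, so $|f'|$ is integrable at infinity. If the inequality failed on an unbounded set, it would fail on a half-line by (O1). This is impossible, since (5) with $j=k+1$ shows that $1/(r\Lambda_k(r))$ is not integrable at infinity. ∎

**Lemma B.2.** For a regular learning rate and $U=W_t-s\eta_t\nabla\mathcal L(W_t)$ with $0\le s\le1$,
$$\|\nabla\mathcal L(U)\|\le3g_t,\qquad\mathcal L(U)\le\mathcal L(W_t)-(1-\kappa/2)s\eta_tg_t^2.$$
In particular, $\sum_t\eta_t^2g_t^2<\infty$.

*Proof.* Definition 3.2 gives $\|\nabla\mathcal L(U)-\nabla\mathcal L(W_t)\|\le\kappa sg_t$. This yields the first bound and also $\frac d{ds}\mathcal L(U)\le-(1-\kappa s)\eta_tg_t^2$. Integrating gives the second bound. For the last claim, sum the case $s=1$ over $t$, and use $\mathcal L\ge0$ and the boundedness of $\eta_t$. ∎

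**Lemma B.3.** Let $\sigma$ be GELU or SiLU, and put $\beta(u)=-\sigma(-u)$. Then $\beta(u)$ has the sign of $u$. On $(0,\infty)$, the function $\beta$ is log-concave and less than 1, and $\beta(u)/u$ decreases from the limit $1/2$. The function $\beta$ increases strictly up to a point $u_*>0$ and then decreases strictly to zero. For $u_*\le u\le v$,
$$\frac{\beta(v)}{\beta(u)}\le Ce^{-(v-u)/2},\tag{6}$$
$$c\Big(\frac{\beta(v)}{\beta(u)}\Big)^4\le\frac{\beta(2v)}{\beta(2u)}\le C\frac{\beta(v)}{\beta(u)}.\tag{7}$$
Finally, $\beta(2u)/\beta(u)\to0$ as $u\to\infty$.

*Proof.* The ratio $\beta(u)/u$ is $\Phi(-u)$ or $(1+e^u)^{-1}$. Both are positive, decreasing and log-concave, and both are less than $1/u$ for $u>0$. So $\log\beta$ is strictly concave on $(0,\infty)$. Since $\beta$ tends to zero at both ends, its shape is as stated.

For GELU, Mills' ratio gives $\beta(u)\asymp e^{-u^2/2}$ on $[u_*,\infty)$. This gives (7), and (6) follows from $v^2-u^2\ge(v-u)^2\ge v-u-1/4$.

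For SiLU, $\beta(u)\asymp ue^{-u}$ on $[u_*,\infty)$. The two ratios are therefore comparable to $(v/u)e^{-(v-u)}$ and $(v/u)e^{-2(v-u)}$. Now (6) and (7) follow from $1\le v/u\le1+(v-u)/u_*$.

In both cases, these estimates also give the final limit. ∎

### B.2 Proof of Lemma 4.1

Lemma 4.5 of Mu & Klabjan, written in terms of $\rho$, states that
$$\|\nabla\mathcal L(U)-\nabla\mathcal L(W)\|\le\frac{\rho}{4^LL^2}\big(1+\mathcal L(W)^{1/2}\big)\|U-W\|\sum_{i+j\le2L-2}\|W\|^i\|U\|^j.$$
The proof of their Lemma 4.7 shows that (1) gives $\eta_tg_t\le1$.

Put $r=\|W_t\|$ and let $\|U-W_t\|\le1$. The polynomial $\sum_{i+j\le2L-2}r^i(r+1)^j$ has degree $2L-2$. Its coefficients are nonnegative, and their sum is $\sum_{i+j\le2L-2}2^j\le4^L$. Hence
$$\eta_t\|\nabla\mathcal L(U)-\nabla\mathcal L(W_t)\|\le L^{-2}\|U-W_t\|.$$
Since $\eta_t\le1/\rho$, this proves regularity. Letting $U\to W_t$ proves stability. Lemma B.2 gives $\mathcal L(W_t)\le\mathcal L(W_0)$, and so $\eta_t\asymp(1+\|W_t\|)^{2-2L}$. ∎

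### B.3 Proof of Lemma 4.2

The quotient
$$\frac{|\langle W,\nabla\mathcal L(W)\rangle|}{1+\|W\|\|\nabla\mathcal L(W)\|}$$
is at most 1, so only large $\|W\|$ matters. We may assume that $\{\mathcal L\le M\}$ is unbounded. By (O1), the compact set $\{\|W\|=r,\ \mathcal L\le M\}$ is then nonempty for all large $r$. By (O2), we can choose a definable maximizer $\gamma(r)=r\omega(r)$ of the quotient on this set, where $\|\omega(r)\|=1$.

The function $\mathcal L\circ\gamma$ and the coordinates of $\omega$ are bounded, so Lemma B.1 applies to them. Since $\gamma=r\gamma'-r^2\omega'$, for large $r$ we obtain
$$|\langle\gamma,\nabla\mathcal L(\gamma)\rangle|\le r|(\mathcal L\circ\gamma)'|+r^2\|\omega'\|\|\nabla\mathcal L(\gamma)\|\le\frac{1+\sqrt D\,r\|\nabla\mathcal L(\gamma)\|}{\Lambda_k(r)}.$$
The maximum of the quotient is therefore at most $\sqrt D/\Lambda_k(r)$. ∎

### B.4 Proof of Lemma 4.3

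Let $I_R$ be the image under $\mathcal L$ of the closed ball of radius $R$. For $v\in I_R$, put
$$\mu_R(v)=\min\{\|\nabla\mathcal L(W)\|:\|W\|\le R,\ \mathcal L(W)=v\}.$$
By (O2), there is a minimizer $\xi_R(v)$ that is definable in $(R,v)$. By (O3), $\int_{I_R}\|\xi_R'\|\le2NDR$, with $N$ independent of $R$. Differentiating $\mathcal L(\xi_R(v))=v$ gives $1\le\mu_R(v)\|\xi_R'(v)\|$ at all but finitely many $v$. Therefore
$$\int_{I_R}\frac{dv}{\mu_R(v)}\le2NDR.$$

Take $R=R_T$ and $t<T$ with $g_t>0$. Every $v\in[\mathcal L(W_{t+1}),\mathcal L(W_t)]$ is attained on the segment $[W_t,W_{t+1}]$, which lies in the ball. Lemma B.2 gives $\mu_R(v)\le3g_t$, and then
$$(1-\kappa/2)\eta_tg_t\le\frac{\mathcal L(W_t)-\mathcal L(W_{t+1})}{g_t}\le3\int_{\mathcal L(W_{t+1})}^{\mathcal L(W_t)}\frac{dv}{\mu_R(v)}.$$
These intervals have disjoint interiors, so summing over $t$ proves the lemma. ∎

### B.5 Proof of Lemma 4.4

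Write $R=R_T$. We first show that $R^{2L}\Lambda_k(R)\le CT$. We may assume that $R$ exceeds a large constant.

Choose $t_2\le T$ with $\|W_{t_2}\|=R$. Let $t_1$ be the least index such that $\|W_t\|\ge R/2$ for all $t_1\le t\le t_2$. The steps have bounded length by Lemma B.2, so $\|W_{t_1}\|\le\max\{\|W_0\|,R/2+C\}$. Hence
$$\frac{R^2}2\le\|W_{t_2}\|^2-\|W_{t_1}\|^2=\sum_{t_1\le t<t_2}\big(-2\eta_t\langle W_t,\nabla\mathcal L(W_t)\rangle+\eta_t^2g_t^2\big).$$
In this range of $t$, (2) gives $\eta_t\le CR^{2-2L}$. Lemmas 4.2, 4.3 and B.2 now yield
$$\frac{R^2}2\le\frac C{\Lambda_k(R)}\big(TR^{2-2L}+R^2\big)+C.$$
For large $R$, we have $CR^2/\Lambda_k(R)+C\le R^2/4$. Thus $R^{2L}\Lambda_k(R)\le CT$.

If $R^{2L}\le\sqrt T$, the lemma is immediate. Otherwise $\Lambda_k(R)\ge c\Lambda_k(T)$, and the lemma follows from the bound just proved. ∎

### B.6 Proof of Theorem 4.5

Lemma 4.1 gives (2) and $\sum_{t<T}\eta_t\ge cTR_T^{2-2L}$. By Lemmas 4.3 and 4.4,
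$$\min_{t<T}g_t\le\frac{\sum_{t<T}\eta_tg_t}{\sum_{t<T}\eta_t}\le\frac{CR_T^{2L-1}}T\le CT^{-\frac1{2L}}\Lambda_k(T)^{-1+\frac1{2L}}.$$
Squaring gives the theorem. ∎

### B.7 Proof of Lemma 4.6

By (O4), we can choose $\varepsilon_0>0$ with $K\cap(0,\varepsilon_0]=\emptyset$. Let $\phi(r)=c\lambda_k(r)^{-p}$ be the lower bound in the definition of the valley. By (5),
$$|\phi'(r)|\asymp\frac1{(1+r)\Lambda_k(r)\lambda_k(r)^p}.$$

We claim that the definable set
$$\mathcal B=\{W\in\mathcal V:\mathcal L(W)\le\varepsilon_0,\ \|\nabla\mathcal L(W)\|\le|\phi'(\|W\|)|/4\}$$
is bounded. Suppose it is not. By (O1) and (O2), there is a definable curve $\gamma(r)=r\omega(r)\in\mathcal B$, defined for large $r$, with $\|\omega\|=1$. Lemma B.1 gives $\|\gamma'\|\le1+r\|\omega'\|\le2$ for large $r$, so $|(\mathcal L\circ\gamma)'|\le|\phi'|/2$.

It follows that $\mathcal L(\gamma(r))$ converges. Since $(1+r)|\phi'(r)|\to0$, the limit lies in $K\cap[0,\varepsilon_0]$, so it is zero. Integrating from $r$ to infinity gives $\mathcal L(\gamma(r))\le\phi(r)/2$. This contradicts $\gamma(r)\in\mathcal V$, and the claim follows.

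Thus, for some $r_0$, the set $\mathcal B$ lies in the compact set $\{\|W\|\le r_0,\ \phi(r_0)\le\mathcal L\le\varepsilon_0\}$. This set contains no critical point, because critical values belong to $K$. Consequently,
$$\|\nabla\mathcal L(W)\|\ge\frac c{(1+\|W\|)\Lambda_k(\|W\|)\lambda_k(\|W\|)^p}\qquad\text{on }\mathcal V\cap\{\mathcal L\le\varepsilon_0\}.\tag{8}$$

For a regular learning rate, the polygon through the iterates stays in $S$. By Lemma B.2, the loss on it is at most $\mathcal L(W_0)$. By connectedness, it stays in $\mathcal V$. Under (2), Lemma 4.4 and (8) give, for every $t<T$,
$$g_t^2\ge c\,(T/\Lambda_k(T))^{-1/L}\Lambda_k(T)^{-2}\lambda_k(T)^{-2p}=c\,\Gamma_k(T)\lambda_k(T)^{-2p}.$$

Finally, with learning rate (1), Lemma 4.4 and Theorem 4.5 give
$$\min_{t<T}(1+\|W_t\|)g_t\le C/\Lambda_k(T)\to0.$$
If the nonincreasing sequence $\mathcal L(W_t)$ had a positive limit, this would produce an element of $K\cap(0,\varepsilon_0]$. Hence $\mathcal L(W_t)\to0$. ∎

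### B.8 Proof of Lemma 4.7

Write an input as ten blocks $x=(x^1,\dots,x^{10})$, each in $\mathbb R^q$. Index the GELU neurons by $(j,\pm)$, with $j$ taken modulo 10. We use eleven symmetries. Each consists of an orthogonal input map $Q$, a permutation $\Pi$ of the neurons, and a sign $\chi$.

- The *flip* of block $j$ negates $x^j$, exchanges $(j,+)$ and $(j,-)$, and has $\chi=1$.
- The *shift* moves each block $j$ to $j+1$, moves $(j,\pm)$ to $(j+1,\pm)$, and has $\chi=-1$.

The maps $(x,y)\mapsto(Qx,\chi y)$ generate a finite group. Let the dataset list the image of each pair $((x_i^1,\dots,x_i^{10}),y_i)$ under each group element, keeping repetitions.

Each symmetry acts orthogonally on the weights by
$$(w_1,w_2,w_3,\dots)\mapsto(\Pi w_1Q^{-1},\ \chi w_2\Pi^{-1},\ w_3,\dots).$$
If $W'$ is the image of $W$, then $F(Qx;W')=\chi F(x;W)$, because the upper layers are linear. Hence $\mathcal L(W')=\mathcal L(W)$. Differentiating this identity shows that $\nabla\mathcal L$ maps the common fixed subspace $S_0$ into itself.

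We now identify $S_0$. The flips of the other blocks force neuron $(j,\pm)$ to read only block $j$. The flip of block $j$ forces $(j,+)$ and $(j,-)$ to have opposite incoming weights and equal outgoing weights. The shift makes the incoming weights independent of $j$ and makes the outgoing weights alternate in sign. So $S_0$ consists of the weights for which neuron $(j,\pm)$ computes $\sigma(\pm\langle\theta,x^j\rangle)$ and has outgoing weight $(-1)^ja/\sqrt{20}$. On $S_0$,
$$F(x;W)=\frac{a\,w_3\cdots w_L}{\sqrt{20}}\sum_{j=1}^{10}(-1)^j\psi(\langle\theta,x^j\rangle),$$
and all images of a given pair have the same squared residual.

The coordinates $(\sqrt{20}\,\theta,a,w_3,\dots,w_L)$ on $S_0$ are orthonormal, and the loss is symmetric in $a,w_3,\dots,w_L$. So the gradient also maps the subspace
$$S=\{W\in S_0:a=w_3=\dots=w_L\}$$
into itself. The stated formulas hold on $S$. ∎

### B.9 Proof of Lemma 4.8

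Let $\varphi=\Phi'$. The function $\psi(u)=u(2\Phi(u)-1)$ is even and increasing in $|u|$. It satisfies $\psi(u)\asymp u^2$ on $[-1,1]$, and $\psi'(u)\to1$ as $u\to\infty$. For all $u$,
$$|u|-1\le\psi(u)\le|u|,\qquad\psi''(u)=2(2-u^2)\varphi(u),\qquad|\psi''(u)|\le2.$$
Also $G(u)=4u(\Phi(2u)-\Phi(u))$. By Mills' ratio, $G(u)\sim4\varphi(u)$ and $-G'(u)/G(u)\sim u$ as $u\to\infty$.

Fix a large constant $s_*$. The constants in (9) and (10) below do not depend on it.

**Consequences of small residuals.** Suppose that $W\in S$, that $s_*\le s_0\le\dots\le s_k$, and that every residual in (3) has absolute value at most $1/4$.

Since $G$ decreases on $[s_*,\infty)$, the residual $Y$ gives $PG(s_j)\ge3/4$ for all $j$. In particular, $P$ is large. Dividing $A_j$ by $PG(s_{j-1})$ and $B_j$ by $PG(s_j)$, we obtain, for $j\ge1$,
$$\frac23\le\frac{\psi(h_j)}{G(s_{j-1})}\le\frac43,\qquad\frac13\le\frac{G(s_j+h_j)}{G(s_j)}\le\frac23.$$
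The first bound gives $|h_j|\le1$ and $h_j^2\asymp e^{-s_{j-1}^2/2}$. The second, together with $-G'/G\sim u$, gives $h_j>0$ and $h_js_j\asymp1$. Therefore
$$s_j\asymp e^{s_{j-1}^2/4}\quad(1\le j\le k),\qquad P\asymp e^{s_k^2/2}.\tag{9}$$
For large $s_*$, this forces $s_j>s_{j-1}$ strictly.

The residual $A_0$ gives $|h_0|\le1$ and $Ph_0^2\asymp1$. By Taylor's theorem, $B_0=Ph_0^2\psi''(\xi)$ for some $\xi$ with $|\xi-s_0|\le1$. Hence
$$|B_0|\ge c_0e^{-s_0^2}\tag{10}$$
for an absolute constant $c_0>0$.

**The valley.** Choose $\varepsilon_1$ so small that, on $S$, the inequality $\mathcal L<\varepsilon_1$ makes every residual smaller than $\min\{1/4,c_0e^{-s_*^2}\}$ in absolute value. Define
$$\mathcal V=\{W\in S:\mathcal L(W)<\varepsilon_1,\ s_*<s_0<\dots<s_k\}.$$
This set is definable and open in $S\cap\{\mathcal L<\varepsilon_1\}$. It is also closed there, since (9) and (10) turn the weak inequalities into strict ones. It is therefore a union of components.

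On $\mathcal V$, (9) gives $s_k^2\le C\lambda_1(\|W\|)$ and $s_{j-1}^2\le C\lambda_1(s_j^2)$. Thus $s_1^2\le C\lambda_k(\|W\|)$. By (9) and (10),
$$\mathcal L\ge ce^{-2s_0^2}\ge cs_1^{-8}\ge c\lambda_k(\|W\|)^{-4}.$$

**The infimum.** Start from a large $s_0$. Given $s_{j-1}$, choose $h_j>0$ with $\psi(h_j)=G(s_{j-1})$. The ratio $G(s+h_j)/G(s)$ is close to 1 at $s=s_{j-1}$, because $h_js_{j-1}$ is small. It tends to zero as $s\to\infty$. So it equals $1/2$ at some $s_j>s_{j-1}$.

Next choose $a>0$ with $Y=0$, choose $h_0$ with $A_0=0$, and set $z=s_0$. The only remaining residual is $B_0=Ph_0^2\psi''(\xi)$, which tends to zero as $s_0\to\infty$. Thus $\inf_{\mathcal V}\mathcal L=0$.

**The curvature.** On $\mathcal V$, the bound $|Z|\le1/4$ gives $\big||z|-s_0\big|\le2$, so $|\psi'(z)|\ge1/2$. The variable $z$ occurs only in $Z$, and
$$\partial_z^2(Z^2)=2P^2\psi'(z)^2+2ZP\psi''(z)\ge P^2/2-P\ge P^2/4.$$
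Hence $\|\nabla^2\mathcal L\|_{\rm op}\ge c|a|^{2L-2}$. Finally, $|a|\ge1$ and $\|\theta\|\le Cs_k\le C\lambda_1(|a|)$, so $1+\|W\|\le C|a|$. ∎

### B.10 Proofs of Theorem 4.9 and Corollary 4.10

Take the valley of Lemma 4.8 and any $W_0$ in it with $\mathcal L(W_0)<\varepsilon_0$. A stable learning rate is regular, so the iterates stay in the valley by Lemma 4.6. Stability and the curvature bound then imply (2). Lemma 4.6 with $p=4$ gives the theorem, and Lemma 4.1 shows that it covers learning rate (1).

The corollary follows from Theorem 4.5 with $k=1$ and Theorem 4.9 with $k=2$. ∎

### B.11 Proof of Lemma 4.11

Let $u_\ell^i$ be the negative of the pre-activation of sample $i$ at layer $\ell$. With $\beta$ as in Lemma B.3,
$$u_1^i=-w_1x_i,\qquad u_{\ell+1}^i=w_{\ell+1}\beta(u_\ell^i).$$
The targets for $u_L^1,\dots,u_L^6$ are $2,3,5,4,1,0$. The values $u_1^1,\dots,u_1^4$ are free, while $u_1^5=2u_1^2$ and $u_1^6=2u_1^3$.

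**The valley.** Let $\mathcal V$ be the open definable set on which $\mathcal L<1/24$, all $u_\ell^i$ are positive, and the following hold.

- **(V1)** For $\ell\le L-1$, the sequence $u_\ell^1,\dots,u_\ell^4$ is strictly increasing when $\ell$ is odd and strictly decreasing when $\ell$ is even.
- **(V2)** For $2\le\ell\le L$, we have $u_\ell^6<u_\ell^5<u_\ell^1$.

If $\mathcal L<1/24$, each output differs from its target by less than $1/2$. The six outputs are then distinct, and the first five are nonzero. So no two samples agree at any layer, and $u_\ell^i\ne0$ for $i\le5$. It follows that $w_2,\dots,w_L\ne0$, and then $u_\ell^6\ne0$ as well. All signs and orderings are thus locally constant on $\{\mathcal L<1/24\}$, and $\mathcal V$ is a union of its components.

**Positions relative to the peak.** Let $0<u<v$. If $\beta(u)>\beta(v)$, then $v>u_*$. If $\beta(u)<\beta(v)$, then $u<u_*$. On $\mathcal V$, conditions (V1) and (V2) therefore give
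$$u_\ell^2,u_\ell^3>u_*\quad(1\le\ell\le L-2),\qquad u_\ell^5<u_*\quad(2\le\ell\le L-1).\tag{11}$$
At layer $L-1$, the largest of the first four samples is sample 1 or 4. Its target is smaller than that of its neighbor, so its value also exceeds $u_*$. Thus $w_\ell\ge u_*/\beta(u_*)\ge1$ for $2\le\ell\le L-1$. Since $\beta<1$, we conclude that $1\le w_L\le P$.

**The loss bound.** Let $r_\ell\ge1$ be the larger of $u_\ell^2/u_\ell^3$ and its reciprocal. For $\ell\le L-2$, (6) and (11) give $r_{\ell+1}\ge ce^{u_*(r_\ell-1)/2}$. Hence $r_\ell\le C\lambda_1(r_{\ell+1})$.

For $i=2,3$, we have $\beta(u_{L-1}^i)\ge1/w_L$. Using $\beta(u)\le u$ and (6), we get
$$1/w_L\le u_{L-1}^i\le C\lambda_1(w_L).$$
Thus $r_{L-1}\le Cw_L^2$, and iterating gives $r_2\le C\lambda_{L-3}(w_L)$.

By (7), $u_2^6/u_2^5\ge cr_2^{-4}$. By (V2) and the monotonicity of $\beta(u)/u$, the ratio $u_\ell^6/u_\ell^5$ is nondecreasing for $\ell\ge2$. Since $u_L^5>1/2$,
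$$\mathcal L\ge(u_L^6)^2/6\ge c\lambda_{L-3}(w_L)^{-8}.$$
As $w_L\le\min\{P,\|W\|\}$, both required loss bounds follow.

**Line segments.** By (11), $\beta(u_\ell^5)\asymp u_\ell^5$ for $2\le\ell\le L-1$. Hence $P\beta(u_1^5)\asymp u_L^5\asymp1$ on $\mathcal V$. So $\log P$ is within a constant of $-\log\beta(u_1^5)$, which is a convex function of $W$ on $\{u_1^5>0\}$.

Let $[W,W']\subseteq\mathcal V$ have midpoint $\bar W$. The weights $w_2,\dots,w_L$ are positive, so $P(\bar W)\ge2^{1-L}P(W')$. By convexity,
$$\log P(W')-(L-1)\log2\le\log P(\bar W)\le\tfrac12\log P(W)+\tfrac12\log P(W')+C.$$
This gives $P(W')\le CP(W)$.

**The infimum.** We let $w_L\to\infty$ and choose the other weights backward, fitting samples 1 to 5 exactly. A value in $(0,\beta(u_*)]$ has a *left* preimage under $\beta$ in $(0,u_*]$ and a *right* preimage in $[u_*,\infty)$.

Write $v_{\ell,1}<\dots<v_{\ell,4}$ for the values of the first four samples at layer $\ell$, in increasing order. For $\ell=L-1,\dots,2$, we maintain (V1) and
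$$\frac{v_{\ell,2}}{v_{\ell,1}}=O(1),\qquad\frac{v_{\ell,4}}{v_{\ell,3}}=O(1),\qquad\frac{v_{\ell,3}}{v_{\ell,2}}\to\infty,\qquad u_\ell^5<v_{\ell,1}\le u_*.\tag{12}$$

*Layer $L-1$.* Divide the targets by $w_L$. Take left preimages for sample 5 and for the two samples that (V1) requires to be smallest. Take right preimages for the other two. The target inequalities $2<3$ and $4<5$ give the order (V1) for either parity. Then (12) follows from (6) and from $\beta(u)\sim u/2$ at zero.

*Layers $2\le\ell\le L-2$.* Put $w_{\ell+1}=v_{\ell+1,4}/\beta(u_*)$. Take right preimages of $u_{\ell+1}^i/w_{\ell+1}$ for $i\le4$, and the left preimage for $i=5$. This reverses the order of the first four samples and gives $u_\ell^5<v_{\ell,1}=u_*$. By (12) at layer $\ell+1$ and by (6), both $v_{\ell,2}-v_{\ell,1}$ and $v_{\ell,4}-v_{\ell,3}$ are bounded. Also $\beta(v_{\ell,3})/\beta(v_{\ell,2})\to0$, so $v_{\ell,3}\to\infty$. This proves (12) at layer $\ell$.

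*Layer 1.* We have $u_2^2=v_{2,3}$, so $u_2^5/u_2^2\to0$. For large $w_L$, the intermediate value theorem gives $b\ge u_*$ with $\beta(2b)/\beta(b)=u_2^5/u_2^2$, and necessarily $b\to\infty$. Put $w_2=u_2^2/\beta(b)$. Then $v_{2,4}/w_2=O(\beta(b))\to0$, so $u_2^1/w_2,\dots,u_2^4/w_2$ have right preimages. We take these as $u_1^1,\dots,u_1^4$, which defines $w_1$. They satisfy (V1), and $u_1^2=b$. Hence $u_1^5=2b$ is mapped to the prescribed value $u_2^5$.

*Sample 6.* By (7), $u_2^6/u_2^5\le Cv_{2,2}/v_{2,3}\to0$. At layers $2,\dots,L-1$, samples 5 and 6 then lie in $(0,u_*)$, where $\beta$ is increasing and $\beta(u)\asymp u$. So (V2) holds and $u_L^6\to0$. The constructed weights eventually lie in $\mathcal V$, and their loss tends to zero. ∎

### B.12 Proof of Theorem 4.12

Take the nonempty open set $\mathcal V\cap\{\mathcal L<\varepsilon_0\}$, with $\mathcal V$ from Lemma 4.11 and $\varepsilon_0$ from Lemma 4.6. Part (a) follows from Lemmas 4.1 and 4.6.

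In part (b), the polygon through the iterates stays in $\mathcal V$ by connectedness. Lemma 4.11 gives $P(W_T)\le C^TP(W_0)$, so $\lambda_1(P(W_T))\le CT$ for $T\ge1$. Therefore
$$\mathcal L(W_T)\ge c\lambda_{L-3}(P(W_T))^{-8}\ge c\lambda_{L-4}(T)^{-8}.\qquad∎$$
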